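# Non-resonance and state estimation for non-minimum-phase nonlinear systems with unknown inputs of finite entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies estimation of the current state of discrete-time systems that are driven by unknown inputs and are not strongly detectable. We show that minimum phase can be replaced by a non-resonance condition when the inputs are bounded, stationary, ergodic and of finite entropy. Every such input has a countable set of resonances. We consider nonlinear plants on compact domains that admit a storage function of either sign and a smooth residual model with invertible Jacobian. Their zero spectrum consists of the positive Lyapunov exponents of the zero dynamics, and of $\infty$ if the residual model needs future outputs. Suppose that the plant is incrementally exponentially stable, that the unknown input enters it injectively, and that the zero spectrum misses the resonances. Then one estimator, built without any model of the input, drives the time-averaged error to zero and is robust to measurement noise. A second version uses the resonances of the state process and needs neither stability nor injectivity. For each such input, the same conclusion holds for almost every stable linear plant with at least as many states and outputs as unknown inputs. Neither finite entropy nor the exceptional set can be dropped. No rate of convergence is obtained.

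## I. Introduction

Fault diagnosis, disturbance rejection and the monitoring of partly modelled processes all require the state of a plant that is driven by an unmeasured signal. For discrete-time linear systems, Hautus [2] showed that an unknown input observer exists exactly when a rank condition holds and all invariant zeros are stable. Guo, Moreno and Streif [1] extended this result to nonlinear systems, building on incremental input/output-to-state stability [3]. They proved that a robust estimator exists if and only if the system is strongly nonlinearly detectable, and they characterized this property by a positive definite storage function. Both theorems allow the input to be any sequence, and both exclude every plant with an unstable zero.

When strong detectability fails, one may accept a delay and estimate a past state [4], [5]. To obtain the current state, one usually models the input. For a known linear exosystem, the relevant condition is non-resonance: no eigenvalue of the exosystem is a zero of the plant [6]. A nonlinear version appears in output regulation [7]. Parametric uncertainty can be handled under an excitation condition [8], or without excitation if a stable estimator is assumed to exist [9].

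Some results outside control suggest that a model may be unnecessary. Generic measurements of a finite-dimensional deterministic system, even after filtering, determine its state [10]–[12]. Finite-valued inputs can be recovered by blind deconvolution [13]. These results use the finite dimension of the generator or the finiteness of the alphabet. To our knowledge, there is no result for inputs whose generator is unknown and may be chaotic, nonsmooth, random and infinite-dimensional.

In this paper we assume only that the input is bounded, stationary and ergodic with finite entropy. There are three contributions.

- We drop the sign condition on the storage function of [1]. Under a quadratic version of the resulting inequality, a single estimator converges in time average in every stationary ergodic regime in which any estimator does (Theorem 5).
- We attach a countable set of *resonances* to every bounded process of finite entropy. We prove that past measurements determine the process whenever they have a finite zero spectrum that misses this set (Theorem 11). This is the central result.
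- We deduce a non-resonance theorem for nonlinear plants with such a storage function and a smooth residual model with invertible Jacobian (Theorem 13). We also prove one for stable linear plants without zeros on the unit circle (Theorem 14). For a given input, almost every stable linear plant with enough states and outputs is covered, however many unstable zeros it has.

The resonances are modelled on the partial entropies of Ledrappier and Young [14]. Our filtrations follow Ledrappier and Strelcyn [15], and the comparison of an entropy drop with transverse information comes from [14]. Those works treat diffeomorphisms of manifolds. Here the process has no smooth structure, and monotonicity of an entropy function takes the place of a finite Lyapunov spectrum. The estimator uses multiplicative weights [16], as in universal prediction [17].

Section II states the problem and Section III constructs the estimator. Section IV develops the theory of resonances, which Section V applies to plants. Section VI gives an example and Section VII concludes.

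*Notation:* The Euclidean norm is $\|\cdot\|$, and $\log$ has base 2. A function is in $\mathcal K$ if it is continuous, strictly increasing and zero at zero. For two trajectories we write $\delta x_k=x_k-\tilde x_k$, and likewise for other signals. Relations between $\sigma$-algebras hold modulo null sets, and $\alpha\vee\beta$ is the $\sigma$-algebra generated by $\alpha$ and $\beta$. The constant $C$ may change from line to line.

## II. Problem setup

We consider the system
$$
x_{k+1}=f(x_k,u_k,w_k),\qquad y_k=h(x_k)+v_k. \tag{1}
$$
Here $x_k\in\mathbb X\subset\mathbb R^n$ is the state, $u_k\in\mathbb U$ the known input, $w_k\in\mathbb W\subset\mathbb R^q$ the unknown input, $y_k\in\mathbb R^p$ the output and $v_k\in\mathbb V$ the noise. The four sets are known and compact, $\mathbb X$ is convex, $0\in\mathbb V$, and $f,h$ are Lipschitz. A *trajectory* is a solution that stays in these sets.

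The noise-free and the measured data are
$$
g_k=(u_{k-1},h(x_k)),\qquad \bar g_k=(u_{k-1},y_k).
$$
A *state estimator* is a sequence of Borel maps $\hat x_k=\Psi_k(\bar g_0,\dots,\bar g_k)\in\mathbb X$. Thus no delay is allowed.

**Definition 1 (Regime).** A *regime* is a stationary ergodic process $(x_k,u_k,w_k)_{k\in\mathbb Z}$ whose realizations are trajectories. A trajectory on $k\ge0$ is *typical* for the regime if the time average of every continuous function of finitely many consecutive pairs $(u_{k-1},x_k)$ converges to its expectation.

Almost every realization is typical, by Birkhoff's theorem. So is every trajectory with the same known input whose state converges to that of a typical one.

**Definition 2 (Robust convergence).** An estimator *converges robustly* in a regime if there is $\gamma\in\mathcal K$ such that
$$
\limsup_{N\to\infty}\frac1N\sum_{k<N}\|x_k-\hat x_k\|^2\le\gamma\Big(\limsup_{N\to\infty}\frac1N\sum_{k<N}\|v_k\|^2\Big) \tag{2}
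$$
for every typical trajectory and every noise sequence.

The gain $\gamma$ may depend on the regime. Our estimator will not.

Let $\omega=(\omega_k)_{k\in\mathbb Z}$ be a stationary process and let $T$ be the shift, $(T\omega)_k=\omega_{k+1}$. The Kolmogorov–Sinai entropy is
$$
\operatorname{ent}(\omega)=\sup_Z H(Z\mid Z\circ T^{-1},Z\circ T^{-2},\dots),
$$
where $Z$ ranges over the finite-valued measurable functions of $\omega$. It is finite for every finite-valued process. It is also finite for stationary orbits of any Lipschitz map on a compact subset of a Euclidean space [18, Thm. 3.2.9]. Finiteness is preserved by stationary filtering and by combining finitely many jointly stationary processes. The class therefore contains quasi-periodic and chaotic signals, random switching signals, and nonlinear mixtures of these.

## III. State estimators with full-order models

### A. Hindsight detectability

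**Definition 3 (Hindsight detectability).** System (1) is *hindsight detectable* if there are $c>0$ and $V:\mathbb X\times\mathbb X\to\mathbb R$ with $|V(x,\tilde x)|\le c\|x-\tilde x\|^2$ and
$$
V(x^+,\tilde x^+)-V(x,\tilde x)\le-\|x-\tilde x\|^2+c\|h(x)-h(\tilde x)\|^2+c\|\tilde x^+-f(\tilde x,u,\tilde w)\|^2 \tag{3}
$$
for all $x,\tilde x,\tilde x^+\in\mathbb X$, $u\in\mathbb U$ and $w,\tilde w\in\mathbb W$ with $x^+=f(x,u,w)\in\mathbb X$.

This is a quadratic counterpart of the dissipation inequality in [1, Thm. 5], with an added term for the model defect. The essential change is that $V$ may be negative. For stable linear plants, (3) holds as soon as no zero lies on the unit circle, as the proof of Theorem 14 shows.

**Lemma 4.** Let (1) be hindsight detectable. There are $c_0,\beta>0$ such that any two trajectories on $\mathbb Z$ with $g_k=\tilde g_k$ for $k\le0$ satisfy $\|\delta x_{-j}\|\le c_02^{-\beta j}$ for $j\ge0$.

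*Proof.* Put $V_k=V(x_k,\tilde x_k)$. Then $V_{k+1}-V_k\le-\|\delta x_k\|^2$ for $k<0$. Since $V$ is bounded, $\sum_{k<0}\|\delta x_k\|^2$ is finite, so $V_k\to0$ as $k\to-\infty$. Hence
$$
\Sigma_j:=\sum_{i>j}\|\delta x_{-i}\|^2\le-V_{-j}\le c\|\delta x_{-j}\|^2 .
$$
For $j\ge1$ the last term is $c(\Sigma_{j-1}-\Sigma_j)$. Thus $\Sigma_j\le\frac{c}{1+c}\Sigma_{j-1}$, while $\Sigma_0\le c(\operatorname{diam}\mathbb X)^2$. ∎

So two trajectories with the same data agree in the distant past. They may still differ at the present time.

### B. A universal estimator

Let $\varphi_1,\varphi_2,\dots$ enumerate the maps obtained by evaluating a vector polynomial with rational coefficients on a finite window of data and projecting the result onto $\mathbb X$. Let $x^i_k$ be the value of $\varphi_i$ on the window of measured data that ends at time $k$. Missing initial samples are replaced by a fixed value. Define the residuals
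$$
r^i_k=\|y_k-h(x^i_k)\|^2+\min_{w\in\mathbb W}\|x^i_{k+1}-f(x^i_k,u_k,w)\|^2 .
$$
Choose $\kappa>0$ such that $\kappa r^i_k\le1/2$ always holds, and set $p^i_0=2^{-i}$. The estimator is
$$
\bar r_k=\sum_ip^i_kr^i_k,\qquad p^i_{k+1}=p^i_k\,\frac{1-\kappa r^i_k}{1-\kappa\bar r_k},\qquad \hat x_k=\sum_ip^i_kx^i_k. \tag{4}
$$
It is causal, since $p_k$ depends only on the data up to time $k$. It uses neither $V$ nor any knowledge of the regime.

**Theorem 5.** Let (1) be hindsight detectable. Estimator (4) converges robustly in every regime in which $x_0$ is almost surely a measurable function of $(g_k)_{k\le0}$. In any other regime, no estimator converges robustly.

*Proof.* Put $V^i_k=V(x_k,x^i_k)$. By (3),
$$
\|x_k-x^i_k\|^2\le V^i_k-V^i_{k+1}+2c\,(r^i_k+\|v_k\|^2).
$$
Multiply by $p^i_k$ and sum over $i$ and $k<N$. By (4), $\sum_i|p^i_{k+1}-p^i_k|\le4\kappa\bar r_k$. Summation by parts therefore bounds the storage terms by $(2+4\kappa\sum_{k<N}\bar r_k)\sup|V|$. By convexity,
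$$
\sum_{k<N}\|x_k-\hat x_k\|^2\le C\Big(1+\sum_{k<N}(\bar r_k+\|v_k\|^2)\Big).
$$
Since $p^i_N\le1$, we have $\prod_{k<N}(1-\kappa\bar r_k)\ge2^{-i}\prod_{k<N}(1-\kappa r^i_k)$. Taking logarithms gives
$$
\kappa\sum_{k<N}\bar r_k\le i\ln2+2\kappa\sum_{k<N}r^i_k .
$$
The Lipschitz bounds give $r^i_k\le C(\|x_k-x^i_k\|^2+\|x_{k+1}-x^i_{k+1}\|^2+\|v_k\|^2)$. Hence, with $C$ independent of $i$ and $N$,
$$
\sum_{k<N}\|x_k-\hat x_k\|^2\le C\Big(i+\sum_{k\le N}\big(\|x_k-x^i_k\|^2+\|v_k\|^2\big)\Big). \tag{5}
$$

Let $e_i$ be the mean-square error of $\varphi_i$ on noise-free data in the given regime. Let $\nu$ be the upper average of $\|v_k\|^2$. Each $\varphi_i$ is Lipschitz on bounded sets. So (5) bounds the left side of (2), along a typical trajectory, by
$$
\gamma_0(\nu)=C\inf_i\,(e_i+L_i\nu)
$$
with finite constants $L_i\ge0$.

If $x_0$ is a function of the past data, then $\inf_ie_i=0$, by martingale convergence and the density of polynomials in $L^2$. Then $\gamma_0$ is continuous and nondecreasing with $\gamma_0(0)=0$, and we take $\gamma(\nu)=\gamma_0(\nu)+\nu$.

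Otherwise, put $v=0$. Every estimator satisfies
$$
\mathbb E\|x_k-\hat x_k\|^2\ge\mathbb E\big\|x_0-\mathbb E[x_0\mid(g_j)_{j\le0}]\big\|^2>0
$$
for all $k$. By bounded convergence, its average error cannot vanish almost surely. ∎

It remains to decide when the past data determine the present state.

## IV. Resonances of unknown inputs

Throughout this section, $\omega$ is a stationary ergodic process with values in a compact subset of $\mathbb R^d$, and $\operatorname{ent}(\omega)<\infty$. We realize it on its sequence space and put $\mathcal F_k=\sigma(\omega_j:j\le k)$. For two sequences define
$$
D_j=\sup_{i\ge j}\|\omega_{-i}-\tilde\omega_{-i}\|,\qquad \chi=\liminf_{j\to\infty}\Big(-\frac1j\log D_j\Big)\in[0,\infty].
$$
Thus $\chi$ is the rate at which they approach each other in backward time, and $D_0=0$ means that their pasts coincide.

### A. The expansion profile

For $\sigma$-algebras $\alpha,\beta$, let $H(\alpha\mid\beta)$ be the supremum of $H(Z\mid\beta)$ over finite-valued $\alpha$-measurable $Z$. We use the following standard facts [19, §5].

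- $H(\alpha\mid\beta)$ increases with $\alpha$, decreases with $\beta$, and vanishes exactly when $\alpha\subset\beta$.
- $H(\alpha\vee\alpha'\mid\beta)=H(\alpha\mid\beta)+H(\alpha'\mid\alpha\vee\beta)$.
- If $\beta_n\uparrow\beta$ and $H(\alpha\mid\beta_1)<\infty$, then $H(\alpha\mid\beta_n)\downarrow H(\alpha\mid\beta)$.

Each $\sigma$-algebra below is generated by a specified countable family of Borel functions. We call the list of their values the *name* of a point. The conditional measure given $\alpha$ is carried by points with the same $\alpha$-name. In particular, $\beta\subset\alpha$ if and only if the $\alpha$-name determines the $\beta$-name on a set of full measure.

A *stationary filtration* is an increasing sequence $\alpha_k=T^{-k}\alpha_0$. It is *generating* if $\bigvee_k\alpha_k$ is the whole $\sigma$-algebra. If $Z$ is $\alpha_1$-measurable, then $Z\circ T^{-j}$ is $\alpha_0$-measurable for $j\ge1$. This and the chain rule give
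$$
H(\alpha_1\mid\alpha_0)\le\operatorname{ent}(\omega),\qquad H(\alpha_n\mid\alpha_0)=nH(\alpha_1\mid\alpha_0). \tag{6}
$$

For an offset $\vartheta\in[0,1]^d$, let $Q_t(a)$ be the cell containing $a$ in the grid $\vartheta+2^{-\lfloor t\rfloor}\mathbb Z^d$. These grids are nested for $t\ge0$. Let $b_m$ be the probability that $\omega_0$ lies within $2^{-m}m^{-2}$ of a cell boundary of level $m$. The average of $b_m$ over $\vartheta$ is at most $2d/m^2$. We can therefore fix $\vartheta$ such that
$$
\sum_{m\ge1}b_m<\infty. \tag{7}
$$

For $\lambda>0$ put
$$
\xi^\lambda_k=\sigma\big(Q_{\lambda(k-j)}(\omega_j):j\le k\big).
$$
This $\sigma$-algebra records the past with an accuracy that improves at rate $\lambda$ with age. The filtration $\xi^\lambda$ is stationary and generating, it increases with $\lambda$, and $\xi^\lambda_k\subset\mathcal F_k$. Equal $\xi^\lambda_0$-names imply $D_j\le2\sqrt d\,2^{-\lambda j}$.

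**Definition 6 (Resonances).** The *expansion profile* of $\omega$ is $E(\lambda)=H(\xi^\lambda_1\mid\xi^\lambda_0)$. The set of *resonances* $\Lambda(\omega)\subset(0,\infty]$ consists of the discontinuities of $E$, together with $\infty$ if $\mathcal F_1\ne\mathcal F_0$.

So $\infty$ is a resonance exactly when $\omega$ is not determined by its own past.

**Lemma 7.** Let $\lambda<\lambda'$, $\xi=\xi^\lambda$ and $\xi'=\xi^{\lambda'}$. Then
$$
H(\xi_n\mid\xi'_0)=nE(\lambda')-o(n). \tag{8}
$$
Uniformly over all $\sigma$-algebras $\rho$ with $\xi_0\subset\rho\subset\xi_n\cap\xi'_0$,
$$
H(\rho\mid\xi_0)\le n\big(E(\lambda)-E(\lambda')\big)+o(n). \tag{9}
$$
In particular, $E$ is nonincreasing and $\Lambda(\omega)$ is countable.

*Proof.* Since $\xi_n\subset\xi'_n$, the chain rule and stationarity give
$$
nE(\lambda')=H(\xi_n\mid\xi'_0)+\sum_{i=1}^nH(\xi'_1\mid\xi'_0\vee\xi_i).
$$
The summands tend to zero because $\xi$ is generating and $E(\lambda')<\infty$. This proves (8). Next,
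$$
nE(\lambda)=H(\rho\mid\xi_0)+H(\xi_n\mid\rho)\ge H(\rho\mid\xi_0)+H(\xi_n\mid\xi'_0),
$$
which proves (9). Taking $\rho=\xi_0$ shows that $E$ is monotone. A monotone function has countably many discontinuities. ∎

**Lemma 8.** Let $\lambda>0$.

(a) For almost every $\omega$, each $\tilde\omega$ with $\chi>\lambda$ has the same $\xi^\lambda_{-k}$-name as $\omega$ for all large $k$.

(b) Let $\eta$ be a stationary filtration such that, on a set of full measure, equal $\eta_0$-names imply $\chi>\lambda$. Then
$$
H(\eta_1\mid\eta_0\vee\xi^\lambda_{-k})\to H(\eta_1\mid\eta_0)\qquad(k\to\infty).
$$

*Proof.* (a) Each integer equals $\lfloor\lambda j\rfloor$ for at most $1+1/\lambda$ values of $j$. Apply (7) and the Borel–Cantelli lemma. Almost surely, for all large $j$, the point $\omega_{-j}$ is at distance at least $2^{-\lambda j}(\lambda j)^{-2}$ from the boundaries of level $\lfloor\lambda j\rfloor$. If $\chi>\lambda$, then $Q_{\lambda j}(\omega_{-j})=Q_{\lambda j}(\tilde\omega_{-j})$ for all $j\ge k$, once $k$ is large. These cells determine the $\xi^\lambda_{-k}$-name.

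(b) Let $P_\omega$ be the conditional measure given $\eta_0$. Let $\mathcal A_k(\omega)$ be the set of points with the same $\xi^\lambda_{-k}$-name as $\omega$. These sets increase with $k$, and (a) gives $P_\omega(\mathcal A_k(\omega))\to1$ almost surely.

Where $P_\omega(\mathcal A_k(\omega))>0$, the conditional measure given $\eta_0\vee\xi^\lambda_{-k}$ is $P_\omega(\cdot\mid\mathcal A_k(\omega))$. It converges to $P_\omega$ in total variation. Hence $H(Z\mid\eta_0\vee\xi^\lambda_{-k})\to H(Z\mid\eta_0)$ for every finite-valued $Z$. Taking the supremum over $\eta_1$-measurable $Z$ gives the lower bound. The upper bound is monotonicity. ∎

The next proposition locates the resonances in familiar cases.

**Proposition 9.**

(a) If $\operatorname{ent}(\omega)=0$, then $\Lambda(\omega)=\emptyset$.

(b) If $\omega$ is finite-valued, then $\Lambda(\omega)\subset\{\infty\}$.

(c) Let $\zeta_k=F(\zeta_{k-1})$ be a stationary ergodic orbit in a compact set on which the $C^2$ map $F$ has invertible Jacobian. Suppose that $\omega_k$ is a Lipschitz function of $\zeta_k$, and that $\zeta_k$ is a Lipschitz function of $\omega_{k-N},\dots,\omega_k$ for some $N$. Then every resonance is a positive Lyapunov exponent of $F$.

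*Proof.* Part (a) follows from (6). For the other parts, let $\lambda<\lambda'$ and suppose that equal $\xi^\lambda_0$-names imply $\chi>\lambda'$ on a set of full measure. By Lemma 8(b),
$$
\frac1nH(\xi^\lambda_n\mid\xi^{\lambda'}_0)=\frac1n\sum_{k<n}H(\xi^\lambda_1\mid\xi^\lambda_0\vee\xi^{\lambda'}_{-k})\to E(\lambda).
$$
So $E(\lambda)=E(\lambda')$ by (8).

In (b), equal $\xi^\lambda_0$-names imply $D_j=0$ for large $j$, so $E$ is constant.

In (c), let $[\lambda,\lambda']$ contain no exponent. Choose $0<a<\lambda$ and $b>\lambda'$ such that $[a,b]$ contains none either. Equal names give $\|\delta\zeta_{-j}\|\le C2^{-\lambda j}$. Lemma 16 in the Appendix, with $m\to\infty$, then gives $\chi\ge b$. Thus $E$ is locally constant away from the exponents. Finally, $\omega_1$ is a function of $\omega_{-N},\dots,\omega_0$, so $\infty\notin\Lambda(\omega)$. ∎

### B. The non-resonance theorem

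Let $g_k=g\circ T^k$, where $g$ is a vector-valued Borel function of $(\omega_j)_{j\le0}$. Put $\mathcal G_k=\sigma(g_j:j\le k)$. Two sequences are *confusable* if they give the same $g_k$ for all $k\le0$.

**Definition 10 (Zero spectrum).** A finite set $S\subset(0,\infty]$ is a *zero spectrum* of the data if the following hold for all confusable pairs $(\omega,\tilde\omega)$ in some set of full measure.

- **(Z1)** $\chi>0$.
- **(Z2)** For every compact interval $[a,b]\subset(0,\infty)\setminus S$ with $a<b$, there is a finite measurable function $C(\omega)$, independent of $\tilde\omega$, such that
$$
D_j\le C(\omega)\big(2^{-bj}+2^{am}D_m\big)\qquad(0\le j\le m). \tag{10}
$$
- **(Z3)** If $\chi=\infty$, then $D_\ell=0$. Here $\ell\ge0$ is a fixed integer, and $\ell=0$ if $\infty\notin S$.

Enlarging $[a,b]$ strengthens (10), so it suffices to check rational $a,b$. Letting $m\to\infty$ in (10) shows that $\chi>a$ implies $\chi\ge b$. Hence confusable pairs have $\chi\in S\cup\{\infty\}$.

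**Theorem 11.** If the data have a zero spectrum $S$ with $S\cap\Lambda(\omega)=\emptyset$, then $\mathcal G_0=\mathcal F_0$. That is, the data up to time zero determine $\omega$ up to time zero almost surely.

*Proof.* Let $s_1<\dots<s_r$ be the finite elements of $S$, and put $s_0=0$, $s_{r+1}=\infty$. We prove the following statement by downward induction on $i$.

> $(I_i)$: On a set of full measure, every confusable pair with $\chi>s_i$ has $D_0=0$.

By (Z1), $(I_0)$ is the theorem.

For $(I_r)$, note that $\chi>s_r$ forces $\chi=\infty$, and hence $D_\ell=0$. If $\ell>0$, then $\infty\in S$, so $\infty\notin\Lambda(\omega)$ and $\mathcal F_{-\ell}=\mathcal F_0$. In either case $D_0=0$ on a set of full measure.

Now assume $(I_i)$ with $i\ge1$, and write $s=s_i$. Fix $\lambda_0\in(s_{i-1},s)$ and put
$$
\eta_k=\mathcal G_k\vee\xi^{\lambda_0}_k,\qquad J=H(\eta_1\mid\eta_0)-H(\eta_1\mid\mathcal F_0).
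$$
The filtration $\eta$ is stationary and generating, and $\eta_k\subset\mathcal F_k$. By (6), $0\le J<\infty$. We will show that $J>0$ would force a jump of $E$ at $s$.

*Step 1: Rates below $s$ add no information.* Points with equal $\eta_0$-names are confusable and have $\chi\ge\lambda_0>s_{i-1}$. Hence $\chi\ge s$. By Lemma 8(b), for every $\lambda\in(0,s)$,
$$
H(\eta_1\mid\eta_0\vee\xi^\lambda_{-k})\to H(\eta_1\mid\eta_0)\qquad(k\to\infty). \tag{11}
$$

*Step 2: Rates above $s$ reveal the whole past.* Fix $s'>s$ and let
$$
\mathcal R_m=\sigma\big(Q_{s'm}(\omega_{-j}):j\ge m\big).
$$
We claim that
$$
\limsup_{m\to\infty}H(\eta_1\mid\eta_0\vee\mathcal R_m)\le H(\eta_1\mid\mathcal F_0). \tag{12}
$$

Choose $s<a<b<\min(s',s_{i+1})$ and $\varepsilon>0$. By Lusin's theorem, there is a compact set $K$ of probability at least $1-\varepsilon$ with three properties: $(I_i)$ and (10) hold on $K$, the function $C(\omega)$ is bounded on $K$, and all $g_k$ with $k\le0$ are continuous on $K$.

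Consider confusable pairs in $K$ with equal $\mathcal R_m$-names. They have $D_m\le2\sqrt d\,2^{-s'm}$, so (10) gives
$$
D_j\le C\big(2^{-bj}+2^{(a-s')m}\big)\qquad(0\le j\le m).
$$
Any limit of such pairs as $m\to\infty$ lies in $K$, is confusable, and satisfies $D_j\le C2^{-bj}$ for all $j$. By $(I_i)$, it has $D_0=0$. Therefore, for every continuous function $\phi$ of $(\omega_j)_{j\le0}$, the supremum of $|\phi(\omega)-\phi(\tilde\omega)|$ over these pairs tends to zero.

Now draw $\omega$ and $\tilde\omega$ conditionally independently given $\eta_0\vee\mathcal R_m$. They have equal names, and both lie in $K$ with probability at least $1-2\varepsilon$. Hence
$$
2\,\mathbb E\operatorname{Var}(\phi\mid\eta_0\vee\mathcal R_m)=\mathbb E|\phi(\omega)-\phi(\tilde\omega)|^2\le o(1)+8\varepsilon\sup|\phi|^2 .
$$
Since $\varepsilon$ is arbitrary, $\mathbb E[\phi\mid\eta_0\vee\mathcal R_m]\to\phi$ in $L^2$. By density, this holds for every $\phi\in L^2(\mathcal F_0)$.

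Let $Z$ be finite-valued. Apply the last statement to its conditional probabilities given $\mathcal F_0$. Since $\eta_0\vee\mathcal R_m\subset\mathcal F_0$, we obtain
$$
H(Z\mid\eta_0\vee\mathcal R_m)\to H(Z\mid\mathcal F_0).
$$
Finally, $H(\eta_1\mid\eta_0)<\infty$, so we can choose an $\eta_1$-measurable $Z$ that makes $H(\eta_1\mid\eta_0\vee\sigma(Z))$ arbitrarily small. The bound
$$
H(\eta_1\mid\eta_0\vee\mathcal R_m)\le H(Z\mid\eta_0\vee\mathcal R_m)+H(\eta_1\mid\eta_0\vee\sigma(Z))
$$
then proves (12).

*Step 3: The jump of $E$ at $s$ is at least $J/3$.* For $0<\varepsilon<s$ put
$$
\lambda=s-\varepsilon,\qquad s'=s+\varepsilon,\qquad\lambda'=s+2\varepsilon,
$$
and write $\xi=\xi^\lambda$, $\xi'=\xi^{\lambda'}$. For a large integer $M$, define
$$
n=\Big\lceil\frac{3\varepsilon M}{\lambda}\Big\rceil,\qquad t=\Big\lfloor\frac{\varepsilon M}{s'}\Big\rfloor,\qquad \rho=\xi_0\vee\sigma\big(Q_{\lambda'M}(\omega_{-j}):j\ge M\big).
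$$
For $j\ge M$, both $\lambda(n+j)$ and $\lambda'j$ are at least $\lambda'M$. Hence $\xi_0\subset\rho\subset\xi_n\cap\xi'_0$, and (9) applies.

On the other hand, the chain rule gives
$$
\begin{aligned}
H(\rho\mid\xi_0)&\ge H(\rho\mid\xi_0\vee\eta_0)\\
&\ge H(\eta_t\mid\eta_0\vee\xi_0)-H(\eta_t\mid\eta_0\vee\rho)\\
&=\sum_{k=0}^{t-1}\big[H(\eta_{k+1}\mid\eta_k\vee\xi_0)-H(\eta_{k+1}\mid\eta_k\vee\rho)\big].
\end{aligned}
$$
Shift the $k$th term back by $k$ steps. The shifted $\rho$ records every $\omega_{-j}$ with $j\ge M+k$ at level $\lambda'M$. Since $k\le t$, we have $\lambda'M\ge s'(M+k)$, so the shifted $\rho$ contains $\mathcal R_{M+k}$. By (11) and (12),
$$
H(\rho\mid\xi_0)\ge\sum_{k=0}^{t-1}\big[H(\eta_1\mid\eta_0\vee\xi_{-k})-H(\eta_1\mid\eta_0\vee\mathcal R_{M+k})\big]\ge tJ-o(t).
$$
Combine this with (9), divide by $n$, and let $M\to\infty$. We obtain
$$
E(s-\varepsilon)-E(s+2\varepsilon)\ge\frac{s-\varepsilon}{3(s+\varepsilon)}\,J .
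$$
The number $J$ does not depend on $\varepsilon$. Since $E$ is continuous at $s$, it follows that $J=0$.

*Step 4: $\eta_0=\mathcal F_0$.* For $k\ge0$ we have $\eta_k\vee\mathcal F_0\subset\mathcal F_k$. So the chain rule and $J=0$ give
$$
H(\eta_t\mid\mathcal F_0)\ge tH(\eta_1\mid\mathcal F_0)=H(\eta_t\mid\eta_0).
$$
Let $Z$ be finite-valued and $\mathcal F_0$-measurable. Then
$$
H(\eta_t\mid\eta_0)+H(Z\mid\eta_t)=H(Z\mid\eta_0)+H(\eta_t\mid\eta_0\vee\sigma(Z))\ge H(Z\mid\eta_0)+H(\eta_t\mid\eta_0).
$$
Thus $H(Z\mid\eta_0)\le H(Z\mid\eta_t)$. The right side tends to zero because $\eta$ is generating. Hence $\mathcal F_0=\eta_0$.

*Step 5: The induction step.* By Step 4 and stationarity, there is a set of full measure on which the $\eta_{-k}$-name determines $(\omega_j)_{j\le-k}$ for every $k$. A confusable pair with $\chi>s_{i-1}$ has $\chi\ge s>\lambda_0$. By Lemma 8(a), it has equal $\eta_{-k}$-names for large $k$. Then $D_k=0$, so $\chi=\infty$, and $(I_i)$ gives $D_0=0$. This proves $(I_{i-1})$. ∎

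## V. State estimators with residual models

### A. Nonlinear plants

**Assumption 12 (Residual model).** There are an integer $\ell\ge0$, a Lipschitz map $\pi$, a locally Lipschitz map $\psi$, and a $C^2$ map $G$ with everywhere invertible $\partial_zG$, such that $z_k=\pi(x_k)$ satisfies
$$
z_k=G(z_{k-1},\mathbf g_k),\qquad x_k=\psi(z_k,\mathbf g_k),\qquad \mathbf g_k=(g_{k-1},\dots,g_{k+\ell}), \tag{13}
$$
along every trajectory.

For $\ell=0$, this is a noise-free residual model of the kind used in [1, Sec. IV]. Allowing $\ell>0$ admits higher relative degree. Unlike [1], we do not ask the residual model to be detectable.

Given a regime, let $S$ be the set of positive Lyapunov exponents of the matrices $A_k=\partial_zG(z_{k-1},\mathbf g_k)$, together with $\infty$ if $\ell>0$.

**Theorem 13.** Let (1) be hindsight detectable and satisfy Assumption 12. Given a regime, define $\omega$ in either of the following ways.

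(a) $\omega_k=(u_{k-1},x_k)$.

(b) $\omega_k=(u_{k-1},w_{k-1})$. In this case assume that there are $c>0$ and $\varrho\in(0,1)$ such that any two trajectories with the same known input satisfy
$$
\|\delta x_k\|\le c\varrho^k\|\delta x_0\|+c\sum_{j=0}^{k-1}\varrho^{k-1-j}\|\delta w_j\|, \tag{14}
$$
and that $\|w-\tilde w\|\le c\|f(x,u,w)-f(x,u,\tilde w)\|$ on the domain.

If $\operatorname{ent}(\omega)<\infty$ and $S\cap\Lambda(\omega)=\emptyset$, then estimator (4) converges robustly in the regime.

In (a), the countable set $\Lambda(\omega)$ does not depend on the sensor $h$. In (b), it does not depend on the plant at all.

*Proof.* We first check that $x_k$ is a Borel function of $(\omega_j)_{j\le k}$, and that confusable pairs satisfy
$$
C^{-1}D_j\le\sup_{i\ge j}\|\delta x_{-i}\|\le CD_j. \tag{15}
$$
Both claims are immediate in case (a).

In case (b), let the initial time in (14) tend to $-\infty$. This gives the upper bound in (15). It also shows that past inputs determine the state, and by compactness they do so continuously. The lower bound follows from $\|\delta w_{k-1}\|\le C(\|\delta x_k\|+\|\delta x_{k-1}\|)$.

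We now verify that $S$ is a zero spectrum. Lemma 4 and (15) give (Z1). For a confusable pair, $\mathbf g_k=\tilde{\mathbf g}_k$ whenever $k\le-\ell$. For these $k$, (13) and Taylor's formula give
$$
C^{-1}\|\delta x_k\|\le\|\delta z_k\|\le C\|\delta x_k\|,\qquad \|\delta z_k-A_k\delta z_{k-1}\|\le C\|\delta z_{k-1}\|^2 .
$$
By Lemma 4, the differences $\delta z_k$ decay exponentially in backward time, uniformly over all pairs. So Lemma 16 applies. Taking suprema over tails in its conclusion and using (15) gives (Z2). The finitely many indices $j<\ell$ are absorbed into $C(\omega)$.

Also, $\|\delta z_k\|\le C\|\delta z_{k-1}\|$ for $k\le-\ell$. If $\chi=\infty$, this forces $\delta z_k=0$ for all $k\le-\ell$. Hence $D_\ell=0$, which is (Z3).

By Theorem 11, $x_0$ is a function of the past data. Theorem 5 completes the proof. ∎

Suppose that the inputs come from an exosystem as in Proposition 9(c). Then the condition in case (b) holds whenever *no positive Lyapunov exponent of the zero dynamics is a Lyapunov exponent of the exosystem*. This parallels the classical condition of [6], with exponents in place of eigenvalues. The estimator does not need to know the exosystem.

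### B. Linear plants

Consider
$$
x_{k+1}=Ax_k+Bw_k,\qquad y_k=Cx_k+v_k, \tag{16}
$$
with $A$ Schur stable. In this subsection $C$ is the output matrix. An *invariant zero* is a number $\mu\in\mathbb C$ for which
$$
(\mu I-A)x^\circ=Bw^\circ,\qquad Cx^\circ=0
$$
has a solution $(x^\circ,w^\circ)\ne0$. A bounded stationary ergodic input $w$ defines a unique regime. We take for $\mathbb X$ a ball that contains the trajectories considered.

**Theorem 14.** Let $w$ be bounded, stationary and ergodic with finite entropy. Suppose that (16) has no invariant zero on the unit circle, and that

(i) $\log|\mu|\notin\Lambda(w)$ for every invariant zero with $|\mu|>1$;

(ii) $\operatorname{rank}(CB)=q$, or $\infty\notin\Lambda(w)$.

Then estimator (4) converges robustly. If $n\ge q$ and $p\ge q$, these hypotheses hold for Lebesgue-almost every $(A,B,C)$ with $A$ Schur stable.

*Proof.* The matrix $C(\mu I-A)^{-1}B$ has full column rank on the unit circle. In particular, $B$ is injective. By compactness, there is $c>0$ such that
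$$
2\|x\|^2+\|w\|^2<c\|Cx\|^2
$$
whenever $w\ne0$, $|\mu|=1$ and $x=(\mu I-A)^{-1}Bw$. The strict Kalman–Yakubovich–Popov lemma [20, Thm. 2] converts this frequency inequality into a symmetric matrix $P$ with
$$
(Ax+Bw)^\top P(Ax+Bw)-x^\top Px\le-2\|x\|^2-\|w\|^2+c\|Cx\|^2
$$
for all real $x,w$. Take $V=\delta x^\top P\delta x$. Young's inequality absorbs the model defect and gives (3).

Put $\omega_k=w_{k-1}$. The conditions of Theorem 13(b) on $f$ hold, so (15) holds, and Lemma 4 gives (Z1).

Let $\mathcal V$ be the subspace of states from which the output can be kept at zero forever. The usual recursion for $\mathcal V$ shows that it suffices to keep the output at zero for $n+1$ samples. Since the transfer matrix is left invertible, $\mathcal V\cap\operatorname{im}B=\{0\}$. So there is a unique linear map $M$ on $\mathcal V$ with $Mx-Ax\in\operatorname{im}B$. Its eigenvalues are invariant zeros.

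A confusable pair satisfies $\delta x_k\in\mathcal V$ and $\delta x_k=M\delta x_{k-1}$ for $k\le-n$. Let $[a,b]\subset(0,\infty)$ avoid the numbers $\log|\mu|$ for the eigenvalues $\mu$ of $M$. Split $\mathcal V$ into the spectral subspaces with $|\mu|>2^b$ and $|\mu|<2^a$. For $n\le j\le m$, the first component of $\delta x_{-j}$ is $O(2^{-bj})$, and the second is $O(2^{a(m-j)}\|\delta x_{-m}\|)$. This gives (Z2).

If $\chi=\infty$, then $\delta x_k=0$ for $k\le-n$, so (Z3) holds with $\ell=n$. If $\operatorname{rank}(CB)=q$, then $\delta x_{k-1}=0$ and $C\delta x_k=0$ imply $\delta x_k=0$, so (Z3) holds with $\ell=0$. Theorems 11 and 5 now give robust convergence.

For the last claim, $\operatorname{rank}(CB)=q$ for almost every $(B,C)$. Fix such a pair. Then $(A,B,C)$ has finitely many zeros, and those of $(tA,B,C)$ are their multiples by $t$. Only countably many $t>0$ place a zero on a circle of radius $1$, or of radius $2^s$ with $s\in\Lambda(w)$. The exceptional set of matrices $A$ is Borel and meets each ray in a countable set. By Fubini's theorem it is null. ∎

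By contrast, Hautus' conditions fail on a nonempty open set of stable square plants when $n>q$. The next proposition shows that both the exceptional set and the entropy bound are needed. Part (a) uses the anticausal Bernoulli series familiar from non-minimum-phase time series [21].

**Proposition 15.**

(a) Let $B$ be injective. Suppose that (16) has a zero with $|\mu|>1$, or that $\operatorname{rank}(CB)<q$. Then there is a bounded stationary ergodic input with entropy at most one bit for which no estimator converges robustly.

(b) Let the $w_k$ be independent and uniform on $[-1,1]$. Let $x_k=(w_{k-2},w_{k-1})$ and $y_k=w_{k-1}-\mu w_{k-2}+v_k$. For every real $\mu$ with $|\mu|>1$, no estimator converges robustly.

*Proof.* The last part of the proof of Theorem 5 applies to any system. So it suffices to show that the noise-free past outputs do not determine $x_0$.

(a) Let the $b_k$ be independent fair signs. If $CBw^\circ=0$ with $w^\circ\ne0$, take $w_k=w^\circ b_k$. Then $x_0$ depends on $b_{-1}$, while the outputs up to time zero depend only on earlier signs.

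For a zero with $|\mu|>1$, take $(x^\circ,w^\circ)$ real if $\mu$ is real, and put
$$
\zeta_k=\sum_{j\ge0}\mu^{-j-1}b_{k+j},\qquad w_k=\operatorname{Re}(w^\circ\zeta_k).
$$
Since $\zeta_{k+1}=\mu\zeta_k-b_k$, the bounded solution of (16) is
$$
x_k=\operatorname{Re}(x^\circ\zeta_k)+e_k,\qquad e_{k+1}=Ae_k+\operatorname{Re}(x^\circ)b_k .
$$
The vector $e_0$ and the outputs $Cx_k=Ce_k$, $k\le0$, depend only on $(b_j)_{j<0}$. The term $\operatorname{Re}(x^\circ\zeta_0)$ is independent of these signs, and it is not constant because $x^\circ\ne0$.

(b) Fix $t\in(0,1)$. The translation $w_{-j}\mapsto w_{-j}+t\mu^{-j}$, $j\ge1$, changes $x_0$ and preserves all outputs up to time zero. The event that $|w_{-j}|\le1-t|\mu|^{-j}$ for all $j\ge1$ has positive probability, and the translation preserves the measure on this event. Hence $x_0$ cannot be almost surely a function of the past outputs. ∎

## VI. Example

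Consider, on $\mathbb X=[-1,1]^2$ with $\mathbb W=[-1,1]$, the plant
$$
x^a_{k+1}=x^b_k,\qquad x^b_{k+1}=w_k,\qquad y_k=x^b_k-\theta x^a_k-(x^a_k)^3+v_k,
$$
where $\theta>1$. Assumption 12 holds with $\ell=0$, $z=x^a$ and
$$
z_k=\theta z_{k-1}+z_{k-1}^3+h(x_{k-1}).
$$
These zero dynamics expand everywhere. A trajectory can start arbitrarily close to the origin and move a fixed distance away while its output stays zero. So the plant is not strongly nonlinearly detectable, and by [1, Thm. 7] it has no robust estimator for arbitrary inputs.

To verify (3), let $\Delta=h(x)-h(\tilde x)$. Then $\theta|\delta x^a|\le|\delta x^b|+|\Delta|$. For fixed $\sigma\in(1,\theta^2)$, this gives $\sigma(\delta x^a)^2\le(\delta x^b)^2+c_1\Delta^2$. With $M=(\sigma+1)/(\sigma-1)$, it follows that
$$
\|\delta x\|^2\le M\big((\delta x^b)^2-(\delta x^a)^2\big)+c_2\Delta^2 .
$$
By Young's inequality, the negative semidefinite function $V=-2M(\delta x^a)^2$ satisfies (3). The conditions of Theorem 13(b) on $f$ hold as well.

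The only Lyapunov exponent of the zero dynamics is
$$
s(\theta)=\mathbb E\log(\theta+3w_0^2),
$$
which is strictly increasing in $\theta$. Hence, *for every stationary ergodic input in $[-1,1]$ of finite entropy, estimator (4) converges robustly for all but countably many $\theta>1$*. This includes every regime generated by an unknown Lipschitz law $w_k=W(x_k)$.

For a specific case, take the stationary chaotic input $w_k=\sin(2^kt)$, $k\ge0$, with $t$ uniform on $[0,2\pi]$. It is the imaginary part of an orbit of $\zeta\mapsto\zeta^2$ on the unit circle, and $\operatorname{Re}\zeta_k=1-2w_{k-1}^2$. Proposition 9(c) gives $\Lambda(w)\subset\{1\}$. On the other hand,
$$
s(\theta)=2\log\frac{\sqrt\theta+\sqrt{\theta+3}}{2}>2\log\frac32>1 .
$$
For this input, the estimator therefore converges for every $\theta>1$.

## VII. Conclusions

Minimum phase is necessary when the unknown input may be arbitrary. For the plants treated here, a stationary ergodic input of finite entropy can exploit unstable zero dynamics only at a countable set of expansion rates, and the same principle covers the rank condition at the rate $\infty$. Away from these resonances, one estimator recovers the current state without a model of the input.

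The guarantee is weaker than that of [1] for strongly detectable plants. It concerns time averages on compact domains, and in the nonlinear case the known input counts towards the entropy. Non-resonance is sufficient for a given plant and input, but we do not claim that it is necessary. Estimator (4) uses countably many candidates and establishes existence only. Convergence rates for specific input classes, and moving horizon implementations with bounded memory, remain open.

## Appendix

Let $A_k=A(T^k\omega)$ be a stationary ergodic sequence of invertible matrices, bounded together with their inverses. The Oseledets–Pesin reduction theorem [18, Thm. S.2.10] states the following. For every $\tau>0$, there are measurable invertible matrices $L_k=L(T^k\omega)$ such that, almost surely:

- $\log\|L_k^{\pm1}\|=o(|k|)$;
- $L_kA_kL_{k-1}^{-1}$ is block diagonal, with one block for each Lyapunov exponent $s$;
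- the singular values of that block lie in $[2^{s-\tau},2^{s+\tau}]$.

The next lemma follows from this by the standard cone argument.

**Lemma 16.** Let $[a,b]\subset(0,\infty)$ contain no Lyapunov exponent, and fix $c,\beta>0$ and $\ell\ge0$. There is an almost surely finite measurable function $C(\omega)$ such that every sequence with
$$
\|\delta_k\|\le c2^{\beta k}\quad(k\le0),\qquad \|\delta_k-A_k\delta_{k-1}\|\le c\|\delta_{k-1}\|^2\quad(k\le-\ell)
$$
satisfies
$$
\|\delta_{-j}\|\le C(\omega)\big(2^{-bj}+2^{am}\|\delta_{-m}\|\big)\qquad(0\le j\le m).
$$

*Proof.* Choose $\tau$ such that $[a-4\tau,b+4\tau]$ lies in $(0,\infty)$ and contains no exponent. Write $p_k=L_k\delta_k=(p^+_k,p^-_k)$, grouping the blocks with exponents above $b$ and below $a$. Put $|p|=\max(\|p^+\|,\|p^-\|)$.

In these coordinates, the remainder in the recursion is at most $2^{\beta k+o(|k|)}|p_{k-1}|$, uniformly over the admissible sequences. So there is a measurable integer $k_0(\omega)\ge\ell$ such that, for $k\le-k_0$,
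$$
\|p^-_k\|\le2^{a-2\tau}|p_{k-1}|
$$
and
$$
\|p^+_{k-1}\|\ge\|p^-_{k-1}\|\ \Longrightarrow\ \|p^+_k\|\ge2^{b+2\tau}|p_{k-1}| .
$$
In particular, the cone $\{\|p^+\|\ge\|p^-\|\}$ is forward invariant up to time $-k_0$.

Let $k_0\le j\le m$. If $p_{-j}$ lies in the cone, then
$$
|p_{-j}|\le2^{-(b+2\tau)(j-k_0)}|p_{-k_0}| .
$$
Otherwise no earlier $p_k$ lies in the cone, and
$$
|p_{-j}|\le2^{(a-2\tau)(m-j)}|p_{-m}| .
$$
The bound $\|L_k^{\pm1}\|\le C(\omega)2^{\tau|k|}$ gives the claim in both cases. For $j<k_0$, the claim follows from $\|\delta_{-j}\|\le c$ after enlarging $C(\omega)$. ∎
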